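# The Instrumental Variable Form of $l_1$-Regularized 2SLS: Existence, PPA-Completeness and Spurious Roots

Claude

*Autonomous unpublished manuscript*

**Abstract**

Classical two-stage least squares gives the same estimate whether the first-stage fitted values serve as regressors or as instruments. Zhu (2018) regularizes the first form. We study the second, which imposes the Lasso optimality conditions on the instrumental variable moments and has, in general, a non-symmetric Jacobian. We show that this equation almost surely has a root, in all dimensions and at all penalty levels, if the regressors have a density given the instruments and the first-stage penalties are nonrandom. For generic penalty weights the number of roots is odd. Finding a root is PPA-complete, even for nearly orthonormal designs with nearly perfect first stages. Under sparsity, conditions on the design along sparse vectors, and a sufficiently large penalty, there is exactly one sparse root, and a sequence of ordinary Lasso fits converges to it geometrically. In a sparse Gaussian model with one sufficiently strong instrument per regressor, it is the only root with high probability when $p/n$ stays away from one. When $p=n$, a second root with diverging error exists with probability at least $1/2-o(1)$.

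**JEL Classification:** C13, C26, C55, C63

**Keywords:** Lasso; endogeneity; two-stage least squares; penalized estimating equations; PPA

## 1 Introduction

This paper concerns what happens when Lasso first-stage fits are used as instruments in a regularized second stage. We work with the triangular model of Zhu (2018),

$$Y=X\beta^*+\epsilon,\qquad X_j=Z_j\pi_j^*+\eta_j,\quad j=1,\dots,p. \tag{1}$$

Here $X$ is an $n\times p$ matrix of endogenous regressors, and its column $X_j$ has its own $n\times d$ matrix of instruments $Z_j$. Both $p$ and $d$ may exceed $n$.

Zhu's high-dimensional two-stage least squares estimator (H2SLS) computes

$$\hat\pi_j\in\operatorname*{argmin}_{\pi}\ \frac1{2n}|X_j-Z_j\pi|_2^2+\lambda_{n,j}|\pi|_1,\qquad \hat X_j:=Z_j\hat\pi_j, \tag{2}$$

and then runs a Lasso of $Y$ on $\hat X$. Its second stage therefore solves $\frac1n\hat X^T(Y-\hat X\beta)\in\lambda_n\partial|\beta|_1$. She observes that regularization destroys the classical equivalence of 2SLS with the control function estimator. Classical 2SLS has a third equivalent form, in which $\hat X_j$ is the instrument for $X_j$. Its regularized version is

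$$\frac1n\hat X^T(Y-X\beta)\in\lambda_n\,\partial|\beta|_1. \tag{3}$$

Equation (3) is attractive because its residual at $\beta^*$ is just $\epsilon$. The H2SLS residual also contains $(X-\hat X)\beta^*$, which is why $|\beta^*|_1$ enters Zhu's penalty and error bound. But once the first stages are penalized, or use different instruments, $\hat X^TX$ need not be symmetric, and the left side of (3) need not be a gradient. Does (3) define an estimator at all, and can it be computed?

We give four answers.

1. Under a sample rank condition, which holds almost surely for continuous regressors and nonrandom first-stage penalties, a root exists for every $Y$ and every $\lambda_n>0$. No sparsity or instrument validity is needed (Theorem 2.1).
2. The proof is a parity argument, and finding a root is complete for PPA, the class of search problems solved by such arguments (Theorem 2.2).
3. Under sparsity, sparse eigenvalue conditions and a penalty that dominates the noise, there is a unique sparse root. It obeys a Lasso-type error bound free of $|\beta^*|_1$, and it is the limit of an iteration whose first step is an H2SLS (Theorem 2.3).
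4. In a Gaussian design with $p=n$, inconsistent dense roots occur at every fixed level of first-stage noise. For small noise they disappear when $p/n$ is bounded away from one, on either side (Theorem 3.1).

Lasso fits are used as instruments for fixed $p$ by Belloni, Chen, Chernozhukov and Hansen (2012). Gold, Lederer and Tao (2020) use the moments in (3) for a one-step correction of the two-stage Lasso. Gautier, Rose and Tsybakov (2018) and Belloni, Hansen and Newey (2022) place instrumental variable moments in the constraints of Dantzig-type convex programs, for which existence and tractability are immediate.

Equation (3) is a penalized estimating equation in the sense of Fu (2003) and Johnson, Lin and Zeng (2008). Yang, Gu, Zhao and Fan (2021) recast such equations as variational inequalities. They take the existence of a root as given, and their convergence guarantees require a monotone or nonexpansive map. Monotonicity is unavailable here: if $X$ and $\hat X$ have rank $n<p$, it would force them to have the same null space. The closest existence result we know is that of Gauss and Nagler (2026). It covers far more general equations, but it is asymptotic and, for the Lasso penalty, assumes an irrepresentable condition and a lower bound on the nonzero coefficients. Theorems 2.1 and 2.3 are finite sample statements and need neither assumption. We know of no earlier complexity classification for (3).

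Section 2 presents the general results, Section 3 treats the Gaussian design, and Section 4 lists open questions. The proofs are in Appendices A and B.

**Notation.** We write $|v|_q$ for the $l_q$-norm, $|v|_0$ for the number of nonzero coordinates, and $|v|_n:=|v|_2/\sqrt n$. For a matrix $A$, $|A|_\infty$ is its largest absolute entry, $\|A\|$ its operator norm, $A_S$ the submatrix of columns in $S$, and $A_{TS}$ the submatrix with rows in $T$ and columns in $S$. Restrictions $v_S$ of vectors are padded with zeros when needed. Coordinatewise soft thresholding at $\lambda$ is denoted by $\mathrm{soft}_\lambda$. We put $X_j^*:=Z_j\pi_j^*$ and

$$\hat\eta:=X-\hat X,\qquad b:=\frac{\hat X^TY}{n},\qquad G:=\frac{\hat X^TX}{n},\qquad \Gamma:=\frac{\hat X^T\hat X}{n}.$$

Positive constants $c,C$ may change from line to line.

## 2 The instrumental variable form of high-dimensional 2SLS

To accommodate normalization of the fitted regressors, we allow weights $w\in(0,\infty)^p$. A *root* is a vector $\beta$ such that

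$$|(b-G\beta)_j|\le w_j\ \text{ for all } j,\qquad (b-G\beta)_j=w_j\operatorname{sign}(\beta_j)\ \text{ if }\beta_j\ne0. \tag{4}$$

An index $j$ is *tight* if $|(b-G\beta)_j|=w_j$. Equation (3) is the case $w_j=\lambda_n$, which we use after Section 2.1. Since subdifferentials are monotone, any two roots satisfy

$$(\beta-\beta')^TG(\beta-\beta')\le0. \tag{5}$$

### 2.1 Existence

**Assumption 2.1.** Whenever the columns of $\hat X_S$ are linearly independent, so are the columns of $\hat X^TX_S$.

**Theorem 2.1 (Existence and parity).**

(a) *Let $\hat X,X$ be any real $n\times p$ matrices satisfying Assumption 2.1, and let $Y\in\mathbb R^n$. For every $w\in(0,\infty)^p$, (4) has a root whose support indexes linearly independent columns of $\hat X$. For $w$ outside a finite union of hyperplanes, the number of roots is finite and odd.*

(b) *Let $\hat X$ be given by (2) with nonrandom $\lambda_{n,j}\ge0$. If $X$ has a density on $\mathbb R^{n\times p}$ given $Z_1,\dots,Z_p$, then Assumption 2.1 holds almost surely.*

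The proof is in Section A.1. It combines the Lasso homotopy of Osborne, Presnell and Turlach (2000) with antipodal path following, an idea used by Freund and Todd (1981) to prove Tucker's lemma.

**Remark.** The symmetry of the penalty matters. Take $G=\begin{pmatrix}1&-2\\-2&1\end{pmatrix}$ and $w=(1,1)$. For $b=0$ the roots are $0$ and $\pm(1,1)$. For $b=(2,2)$, the vector $(-3,-3)$ is a root. However, no $\beta\ge0$ satisfies $b-G\beta\le w$, so the version with a nonnegativity constraint has no root.

### 2.2 Computational complexity

The class PPA (Papadimitriou, 1994) consists of the search problems reducible to the following one. A graph of maximum degree two, possibly exponentially large, is described by a circuit that lists the neighbors of any vertex. Given one vertex of degree one, find another. A polynomial-time algorithm for a PPA-complete problem would yield one for Nash equilibria of bimatrix games. It would also yield a randomized one for integer factoring (Jeřábek, 2016).

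Let IV-ROOT be the following problem: given rational $\hat X,X,Y$ and $\lambda_n>0$, output a rational root of (3) or a set $S$ violating Assumption 2.1.

**Theorem 2.2 (Complexity).** *IV-ROOT is PPA-complete. For each fixed $\gamma\in(0,1)$, it remains PPA-hard on instances with $p=n$ such that:*

(i) *Assumption 2.1 holds, so that the output must be a root;*

(ii) *$\hat X$ is the fit (2), with one instrument per equation and a common positive penalty;*

(iii) *$|G-I|_\infty$, $|\Gamma-I|_\infty$ and $|X^TX/n-I|_\infty$ are all at most $9n^{-\gamma}$.*

The proof is in Section A.2. Replacing $X$ by $\hat X$ in (3) gives a convex quadratic program, and by (iii) this replacement moves each column by only $O(n^{-\gamma/2})$ in $|\cdot|_n$. The hard instances use a dense coefficient vector and an exponentially small $\lambda_n$. We next show that the difficulty disappears in the usual sparse regime.

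### 2.3 Finite sample bounds

**Assumption 2.2.** There are $0<\kappa\le\bar\kappa$ and an integer $M$ such that, for $H\in\{G,\Gamma\}$ and all $u,v$ with $|u|_0,|v|_0\le M$,

$$u^THu\ge\kappa|u|_2^2,\qquad |v^THu|\le\bar\kappa|u|_2|v|_2, \tag{6}$$

$$|v^T(G-\Gamma)u|\le\frac{\kappa}{16}|u|_2|v|_2. \tag{7}$$

The instances in Theorem 2.2 satisfy this with $\kappa=1/2$, $\bar\kappa=2$ and $M=\lfloor n^\gamma/576\rfloor$. The conditions on $\beta^*$ and $\lambda_n$ below are therefore what separate the two results.

**The algorithm**

1. Set $\beta^{(0)}=0$ and $\lambda^{(0)}=\lambda_n\vee|b|_\infty$.
2. For $\ell=1,2,\dots$, set $\lambda^{(\ell)}=\lambda_n\vee(\lambda^{(\ell-1)}/2)$ and

$$\beta^{(\ell)}\in\operatorname*{argmin}_\beta\ \frac1{2n}\big|Y-\hat\eta\beta^{(\ell-1)}-\hat X\beta\big|_2^2+\lambda^{(\ell)}|\beta|_1. \tag{8}$$

The first iterate is the H2SLS with penalty $\lambda^{(1)}$. Like Zhu's tuning algorithm, this one begins by over-penalizing, but it updates the response as well as the penalty. Geometrically decreasing penalties are standard for the Lasso (e.g., Xiao and Zhang, 2013).

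**Theorem 2.3 (The sparse root).** *Suppose that $Y=X\beta^*+\epsilon$ and that Assumption 2.2 holds. Let $\lambda_n>0$ and the integer $k\ge1$ satisfy*

$$\lambda_n\ge8\Big|\frac{\hat X^T\epsilon}{n}\Big|_\infty,\qquad k\ge\sum_{j=1}^p\Big(1\wedge\frac{8\bar\kappa|\beta_j^*|}{\lambda_n}\Big),\qquad M\ge34\Big(\frac{\bar\kappa}{\kappa}\Big)^2k. \tag{9}$$

*Then (3) has exactly one root $\tilde\beta$ with $|\tilde\beta|_0\le M/2$. It has at most $17(\bar\kappa/\kappa)^2k$ tight indices, and*

$$|\tilde\beta-\beta^*|_2\le3\lambda_n\sqrt k/\kappa.$$

*Each minimizer in (8) is unique. For $\ell\ge\ell_0:=\lceil\log_2(\lambda^{(0)}/\lambda_n)\rceil$,*

$$|\beta^{(\ell)}-\tilde\beta|_2\le 16^{-(\ell-\ell_0)}\cdot4\lambda_n\sqrt k/\kappa.$$

The middle condition in (9) allows approximate sparsity, and it always holds for $k=|\beta^*|_0\vee1$. The following assumption gives primitive conditions for the theorem. Put $L:=\log(p\vee d)$, with $p\ge2$.

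**Assumption 2.3.** The observations in (1) are i.i.d., with $E(Z_{ij}\epsilon_i)=E(Z_{ij}\eta_{ij'})=0$ for all $j,j'$. The scalars $\epsilon_i,Z_{ijl}$ and the row vectors $X_i^*,\eta_i$ have sub-Gaussian norm at most $\rho$. The matrix $E(X_i^{*T}X_i^*)$ has smallest eigenvalue at least $\kappa_2>0$. There are numbers $T_1,\tilde T_1$ such that, with probability at least $1-\alpha_n$,

$$\max_j|\hat X_j-X_j^*|_n\le T_1,\qquad \max_j|\hat\pi_j-\pi_j^*|_1\le\tilde T_1.$$

The last display is part of Zhu's Assumption 2.4. Her Theorem 2.1 asks only that the coordinates of $\eta_i$ be sub-Gaussian. The vector condition used here corresponds to her Assumption B.3.

**Corollary 2.1.** *Let Assumption 2.3 hold, and let $|\beta^*|_0\le k_2$ for an integer $k_2\ge1$. There are constants depending only on $(\rho,\kappa_2)$ such that, if*

$$k_2\Big(\frac Ln+T_1^2\Big)\le c,\qquad \lambda_n\ge C\Big(\sqrt{\frac{\log p}{n}}+\tilde T_1\sqrt{\frac Ln}\Big),$$

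*then with probability at least $1-\alpha_n-C/p$ the conclusions of Theorem 2.3 hold with $k=k_2$, constant $\kappa,\bar\kappa$, and $M\asymp(L/n+T_1^2)^{-1}$.*

Both results are proved in Section A.3. For $k_1$-sparse first stages, the usual Lasso rates are $T_1\asymp\sqrt{k_1L/n}$ and $\tilde T_1\asymp k_1\sqrt{L/n}$. If $k_1k_2L\le cn$, the smallest admissible $\lambda_n$ then gives

$$|\tilde\beta-\beta^*|_2\le C\sqrt{k_2}\Big(\sqrt{\frac{\log p}{n}}+\frac{k_1L}{n}\Big).$$

Zhu's bound for the H2SLS is of order $(|\beta^*|_1\vee1)\sqrt{k_1k_2L/n}$. The absence of $|\beta^*|_1$ is a feature that $\tilde\beta$ shares with the Dantzig-type estimators cited above.

## 3 Gaussian designs

Theorem 2.3 says nothing about dense roots. To see whether they occur, we take a one-instrument version of Zhu's simulation design:

$$X=Z+\sigma_\eta\,\Xi, \tag{10}$$

where $Z$ and $\Xi$ are independent $n\times p$ standard Gaussian matrices and $\sigma_\eta>0$ is fixed. The instrument for $X_j$ is the $j$th column of $Z$. The error $\epsilon\sim N(0,I_n)$ is independent of $Z$ and may depend on $\Xi$.

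**Theorem 3.1 (Spurious roots).** *In design (10), let $n,p\to\infty$ with $|\beta^*|_0\le k_2$, $k_2\ge1$, $k_2\log p=o(n)$, $\max_j\lambda_{n,j}\to0$ and $\lambda_n\ge12\sqrt{\log p/n}$.*

(a) *With probability $1-o(1)$, (3) has a root $\tilde\beta$ with $|\tilde\beta|_0\le272k_2$ and $|\tilde\beta-\beta^*|_2\le6\lambda_n\sqrt{k_2}$.*

(b) *If $p=n$, then with probability at least $1/2-o(1)$ there is another root $\beta$ with $|\beta|_0\ge cn$ and $|\beta-\beta^*|_2\ge c\sqrt{\log n}$, where $c=c(\sigma_\eta)>0$.*

(c) *For each $\alpha\in(0,1)$ there is $\sigma_0(\alpha)>0$ such that, if $\sigma_\eta\le\sigma_0(\alpha)$ and $|p/n-1|\ge\alpha$, then $\tilde\beta$ is the only root with probability $1-o(1)$.*

The proof is in Section A.4. At a fixed small noise level, uniqueness thus holds at $p=n/2$, can fail at $p=n$, and returns for $p\ge2n$. In particular, adding irrelevant regressors can remove spurious roots.

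## 4 Future directions

Three questions remain open. First, Theorem 3.1(c) needs strong instruments, and we do not know whether uniqueness holds for every fixed $\sigma_\eta$ when $p/n\to\infty$. Second, we have not shown hardness for normalized data with a penalty that is only polynomially small. Third, Theorem 2.1(b) does not cover first-stage penalties chosen from the same data.

## A Appendix: Main proofs

### A.1 Proof for Theorem 2.1

**Part (a).** Let $\mathcal M$ be the set of $(\beta,t)$ with $|t|\le1$ such that $\beta$ satisfies (4) with $tb$ in place of $b$. Then $\mathcal M=-\mathcal M$. At a point of $\mathcal M$, let $A$ be the support of $\beta$, let $E\supseteq A$ be the tight set, and let $s_j=\operatorname{sign}(tb-G\beta)_j$ for $j\in E$. Thus

$$tb_E-G_{EA}\beta_A=(s_jw_j)_{j\in E}. \tag{11}$$

*Step 1: generic weights.* For each pair $A\subseteq E$, consider the affine subspaces $\operatorname{col}[b_E,G_{EA}]$ and $\pm b_E+\operatorname{col}(G_{EA})$ of $\mathbb R^E$. Call $w$ *generic* if no vector $(\pm w_j)_{j\in E}$ lies in one of these subspaces that is proper. The other $w$ lie in finitely many hyperplanes. For generic $w$, (11) implies two facts at every point of $\mathcal M$.

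- The matrix $[b_E,G_{EA}]=\hat X_E^T[Y,X_A]/n$ has full row rank. Hence $|E|\le|A|+1$, and the columns of $\hat X_E$ are independent.
- If $|t|=1$, then $G_{EA}$ has full row rank. Hence $E=A$, and $G_{AA}$ is nonsingular.

*Step 2: cells.* Fix a generic $w$. For $\sigma\in\{-1,0,1\}^p$ with support $S$, define the cell $Q_\sigma$ by the equations

$$\beta_{S^c}=0,\qquad (tb-G\beta)_j=\sigma_jw_j\quad(j\in S)$$

and the inequalities

$$\sigma_j\beta_j\ge0\ \ (j\in S),\qquad \pm(tb-G\beta)_j\le w_j\ \ (j\notin S),\qquad \pm t\le1.$$

The union of the cells is $\mathcal M$. A point of $\mathcal M$ lies in $Q_\sigma$ exactly when $A\subseteq S\subseteq E$ and $\sigma_S=s_S$.

Suppose $Q_\sigma\ne\emptyset$. By Step 1, $[b_S,G_{SS}]$ has full row rank, so the equations define a line. The number of binding inequalities at a point of $Q_\sigma$ is $|E\setminus A|+1\{|t|=1\}$, which is at most one. If one binds, adding it as an equation gives a square nonsingular system, with matrix $[b_E,-G_{EA}]$ or $G_{AA}$. That inequality is therefore not constant along the line. It follows that $Q_\sigma$ has positive length, and that its endpoints are exactly its points with a binding inequality.

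On $Q_\sigma$ we have $|G_S\beta_S|_\infty\le|b|_\infty+|w|_\infty$. The columns of $\hat X_S$ are independent, so $G_S$ is injective by Assumption 2.1. Hence $Q_\sigma$ is a bounded segment. This is the only use of that assumption.

*Step 3: parity.* An endpoint with $|t|=1$ lies in exactly one cell. Any other endpoint has $|E|=|A|+1$ and is an endpoint of exactly two cells, whose supports are $A$ and $E$.

Form a graph with a vertex $[\sigma]=\{\sigma,-\sigma\}$ for each nonempty pair $Q_\sigma$, $Q_{-\sigma}=-Q_\sigma$. Each antipodal pair of endpoints with $|t|<1$ gives an edge between two distinct vertices. The antipodal pairs with $|t|=1$ correspond bijectively to the roots of (4).

If $\sigma\ne0$, then $Q_\sigma$ and $Q_{-\sigma}$ are disjoint, so $[\sigma]$ carries two antipodal pairs of endpoints. The cell $Q_0$ has the form $\{0\}\times[-t_0,t_0]$ with $t_0>0$, so $[0]$ carries one. Counting incidences gives

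$$2\,\#\{\text{vertices}\}-1=2\,\#\{\text{edges}\}+\#\{\text{roots}\}.$$

The number of roots is therefore finite and odd.

*Step 4: arbitrary weights.* Put $w_j(\delta)=w_j+\delta^j$. This curve meets each hyperplane finitely often, so $w(\delta)$ is generic for all small $\delta>0$. A root for $w(\delta)$ with sign vector $\sigma$ and support $S$ has $G_{SS}$ nonsingular, has $\hat X_S$ of full column rank, and equals

$$\beta_S(\delta)=G_{SS}^{-1}\big(b_S-(\sigma_jw_j(\delta))_{j\in S}\big). \tag{12}$$

Some $\sigma$ recurs along a sequence $\delta\downarrow0$. The defining inequalities pass to the limit, so $\beta(0)$ is the required root.

**Part (b).** Condition on the instruments. If $\lambda_{n,j}>0$, apply part (a) with both matrices equal to $Z_j$. It shows that (2) has a solution whose active columns $Z_{j,A}$ are independent. Lasso fitted values are unique, so the optimality conditions give

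$$\hat X_j=P_jX_j-a_j,\qquad a_j=n\lambda_{n,j}Z_{j,A}(Z_{j,A}^TZ_{j,A})^{-1}s_A,$$

where $P_j$ projects onto $\operatorname{col}(Z_{j,A})$ and $s_A$ is the vector of active signs. For $\lambda_{n,j}=0$ the same form holds with $a_j=0$. In either case $a_j\in\operatorname{col}(P_j)$, and there are finitely many possibilities for $(P_j,a_j)_{j\le p}$.

Fix one possibility and a set $S$. Let $V(X)$ have columns $P_jX_j-a_j$ for $j\in S$, and put $f(X)=\det(V(X)^TX_S)$. Suppose that $V^0:=V(X^0)$ has independent columns for some $X^0$. Since $P_jV_j^0=V_j^0$, at $X_S=xV^0$ we have

$$f=x^{2|S|}\det(V^{0T}V^0)+O(x^{2|S|-1})\qquad(x\to\infty).$$

Thus $f$ is a nonzero polynomial and vanishes only on a null set. Outside a finite union of such sets, $\hat X_S^TX_S$ is nonsingular whenever $\hat X_S$ has independent columns. This implies Assumption 2.1. $\square$

### A.2 Proof for Theorem 2.2

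**Membership.** Use the weights $w_j(\delta)=\lambda_n+\delta^j$. Consider the polynomials in $\delta$ obtained from the hyperplanes of Step 1, and from substituting (12) and $t=1$ into the inequalities of each cell with $G_{SS}$ nonsingular. By Cramer's rule, they can be scaled to have integer coefficients bounded by $2^B$, where $B$ is polynomial in the input length. A nonzero polynomial of this kind has no zero in $(0,2^{-B-1}]$.

Take $\delta=2^{-B-1}$. Then $w(\delta)$ is generic, and any root for $w(\delta)$ yields the exact root $\beta(0)$ through (12).

The graph of Step 3 is defined even without Assumption 2.1. We regard empty cells as isolated vertices. Degrees are at most two, and there are no multiple edges because the common point of two cells solves a nonsingular system. Neighbors can be computed in polynomial time by linear algebra.

If $t_0=1$, then $0$ is a root. Otherwise $[0]$ has degree one. At any other vertex $[\sigma]$ of degree one, either $Q_\sigma$ has an endpoint with $|t|=1$, which gives a root, or $Q_\sigma$ is unbounded. In the latter case, the support of $\sigma$ violates Assumption 2.1 by Step 2. Hence IV-ROOT is in PPA.

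**Hardness.** We reduce from two-thief necklace splitting, which is PPA-complete (Filos-Ratsikas and Goldberg, 2019, Theorem 2.2). Its input is a string of $N$ beads in $m$ colors, each color occurring a positive even number of times. Its output is a vector $\chi\in\{\pm1\}^N$ that sums to zero on each color and has at most $m$ sign changes. We place the beads on the moment curve, as in the classical deduction of necklace splitting from the ham sandwich theorem.

*Step 1: the instance.* Fix an integer $r\ge3$ with $1-1/(2r)\ge\gamma$. Make $q=N^{2r-1}$ copies of each bead, and set $n=p=qN$. Then $\sqrt n$ is an integer and $q\ge n^\gamma\vee32$.

Give bead $a$ the position $x_a=K^a$, for an integer $K\ge2$. Let $D$ be the $n\times m$ matrix of color indicators. Let $F$ be the $n\times m$ matrix in which each copy of bead $a$ has the row $(x_a,x_a^2,\dots,x_a^m)$.

The determinant of $D^TF/q$ is a signed sum of monomials $K^{\sum_ia_i\phi(i)}$, where $a_i$ is a bead of color $i$ and $\phi$ is a permutation of $\{1,\dots,m\}$. The largest exponent occurs exactly once: each $a_i$ must be the last bead of its color, and $\phi$ must rank these beads in increasing order. The determinant is therefore a nonzero polynomial in $K$ of degree at most $Nm^2$. By trying $K=2,\dots,Nm^2+2$, we find a value for which $D^TF$ is nonsingular.

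Let $P_D,P_F$ be the orthogonal projections onto the column spaces of $D,F$. With $\theta=1-4/q$, set

$$\hat X=\theta\sqrt n\,(I-P_D),\qquad X=\sqrt n\,(I-P_F),\qquad Y=X\mathbf 1.$$

Then $G=\theta(I-P_D)(I-P_F)$. Let $G^+$ be its Moore–Penrose inverse, and define $\lambda_n$ by

$$\lambda_n\sum_{j,l}|G^+_{jl}|=\zeta:=\frac1{2(m+1)x_N^m}.$$

All of these quantities are rational and computable in polynomial time.

*Step 2: properties (i)–(iii).* If $Gu=0$, then $(I-P_F)u=Dv$ for some $v$. Multiplying by $F^T$ gives $v=0$. Hence $\ker G=\operatorname{col}(F)$.

Suppose $\hat X_S$ has independent columns. Since $\hat XD=0$, the set $S$ omits an index of each color. If $F\vartheta$ is supported on $S$, the polynomial $\sum_{l=1}^m\vartheta_lx^l$ vanishes at $0$ and at $m$ distinct positive points, so $\vartheta=0$. This proves (i).

For $P\in\{P_D,P_F\}$, the repetition of rows gives $P_{jj}=\sum_lP_{jl}^2\ge qP_{jj}^2$. Each column of $P$ thus has squared norm at most $1/q$. By the Cauchy–Schwarz inequality, all entries of $P_D$, $P_F$ and $P_DP_F$ are at most $1/q$ in absolute value. Since $1-\theta^2\le8/q$, this proves (iii).

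It also gives

$$\mu_j:=\hat X_j^T(X_j-\hat X_j)/n\ge\theta(1-3/q-\theta)>0.$$

Take $Z_j=\hat X_j/(q\mu_j)$ and $\hat\pi_j=q\mu_j$. Then $Z_j^T(X_j-Z_j\hat\pi_j)/n=1/q$, so $\hat\pi_j$ solves (2) with $\lambda_{n,j}=1/q$. This proves (ii).

*Step 3: decoding.* Let $\beta$ be a root, so that $G(\mathbf 1-\beta)=\lambda_ns$ with $s\in\partial|\beta|_1$. Since $D^TG=0$, we have $D^Ts=0$. Also $\mathbf 1-\beta=\lambda_nG^+s+F\vartheta$ for some $\vartheta$. Putting $f(x)=1-\sum_{l=1}^m\vartheta_lx^l$, we obtain

$$|\beta_j-f(x_a)|\le\zeta\quad\text{for every copy } j \text{ of bead } a.$$

Let $\bar s_a\in[-1,1]$ be the average of $s$ over the copies of bead $a$. These averages sum to zero on each color. Hence at most half the beads of a color have $\bar s_a=1$, and at most half have $\bar s_a=-1$. We can therefore choose, in polynomial time, $\chi\in\{\pm1\}^N$ that sums to zero on each color and has $\chi_a=\bar s_a$ whenever $|\bar s_a|=1$.

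If $\chi_a=1$, then some copy of $a$ has $s_j>-1$, and hence $\beta_j\ge0$. The case $\chi_a=-1$ is symmetric. Consequently

$$\chi_af(x_a)\ge-\zeta\qquad\text{for all } a. \tag{13}$$

Suppose $\chi$ has more than $m$ sign changes. Then some $m+2$ beads alternate in sign, so there are beads $a_0<\dots<a_m$ with $\chi_{a_i}=(-1)^{i+1}$. Lagrange interpolation gives

$$1=f(0)=\sum_{i=0}^m\omega_if(x_{a_i}),\qquad \omega_i=\prod_{l\ne i}\frac{x_{a_l}}{x_{a_l}-x_{a_i}}.$$

Here $\operatorname{sign}(\omega_i)=(-1)^i=-\chi_{a_i}$ and $|\omega_i|\le x_N^m$. By (13), the sum is at most $(m+1)x_N^m\zeta=1/2$, a contradiction. So $\chi$ splits the necklace. $\square$

### A.3 Proofs for Theorem 2.3 and Corollary 2.1

**Theorem 2.3.** Put $\tau=\lambda_n/(8\bar\kappa)$, $S=\{j:|\beta_j^*|>\tau\}$, $\beta^0=\beta_S^*$ and $m=16(\bar\kappa/\kappa)^2k$. By (9), $|S|\le k$, $|\beta^*_{S^c}|_1\le k\tau$ and $2(k+m)\le M$. The vector $\beta^*_{S^c}$ is therefore a convex combination of $k$-sparse vectors with entries bounded by $\tau$. Write

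$$b=G\beta^0+h,\qquad h:=\hat X^T\epsilon/n+G\beta^*_{S^c}.$$

For $|T|\le k$, (6) and (9) give

$$|h_T|_2\le\lambda_n\sqrt k/8+\bar\kappa\tau\sqrt k=\lambda_n\sqrt k/4. \tag{14}$$

Lemma B.1 with $H=G$ provides a root $\tilde\beta$ with at most $k+m\le17(\bar\kappa/\kappa)^2k$ tight indices and $|\tilde\beta-\beta^0|_2\le2\lambda_n\sqrt k/\kappa$. Adding $|\beta^*_{S^c}|_2\le\tau\sqrt k$ gives the error bound. Uniqueness among roots with at most $M/2$ nonzero coordinates follows from (5) and (6).

We next show by induction that $\beta^{(\ell)}$ has at most $m$ nonzero coordinates outside $S$, and that

$$|\beta^{(\ell)}-\beta^0|_2\le2\lambda^{(\ell)}\sqrt k/\kappa. \tag{15}$$

For $\ell=0$ this follows from Lemma B.1, since $0$ is a root at penalty $\lambda^{(0)}$. For $\ell\ge1$, the optimality condition of (8) is

$$h^{(\ell)}-\Gamma(\beta-\beta^0)\in\lambda^{(\ell)}\partial|\beta|_1,\qquad h^{(\ell)}:=h-(G-\Gamma)(\beta^{(\ell-1)}-\beta^0).$$

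By (7), (14), the induction hypothesis and $\lambda^{(\ell-1)}\le2\lambda^{(\ell)}$, we have $|h_T^{(\ell)}|_2\le\lambda^{(\ell)}\sqrt k/2$ for $|T|\le k$. Lemma B.1 with $H=\Gamma$ gives a minimizer with the required properties. All minimizers of (8) have the same fitted values, and hence the same tight set. Since $\Gamma$ is positive definite on that set, the minimizer is unique. This completes the induction.

Finally, put $v_\ell=\beta^{(\ell)}-\tilde\beta$, so that $|v_\ell|_0\le M$. For $\ell>\ell_0$, monotonicity of the subdifferential gives

$$v_\ell^T\Gamma v_\ell\le-v_\ell^T(G-\Gamma)v_{\ell-1}.$$

Thus $|v_\ell|_2\le|v_{\ell-1}|_2/16$. By (15), $|v_{\ell_0}|_2\le4\lambda_n\sqrt k/\kappa$. $\square$

**Corollary 2.1.** Let $M=\lfloor c_1(L/n+T_1^2)^{-1}\rfloor$ for a small constant $c_1$. Apply Lemma B.2(a) to the rows $(X_i^*,\eta_i)$, with $s=2(M\wedge p)$. With probability at least $1-C/p$, all $M$-sparse unit vectors $u,v$ satisfy

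$$\kappa_2/2\le|X^*u|_n^2\le C,\qquad |\eta u|_n\le C,\qquad |v^TX^{*T}\eta u|/n\le C\sqrt{c_1}.$$

On the first-stage event of Assumption 2.3, we also have $|(\hat X-X^*)u|_n\le T_1\sqrt M\le\sqrt{c_1}$. Since

$$n(G-\Gamma)=X^{*T}\eta+(\hat X-X^*)^T\eta-\hat X^T(\hat X-X^*),$$

Assumption 2.2 holds with $\kappa=\kappa_2/4$ and a constant $\bar\kappa$, once $c_1$ is small enough.

Bernstein's inequality and a union bound give, on the first-stage event and outside a further event of probability $C/p$,

$$\Big|\frac{\hat X^T\epsilon}{n}\Big|_\infty\le\Big|\frac{X^{*T}\epsilon}{n}\Big|_\infty+\tilde T_1\max_j\Big|\frac{Z_j^T\epsilon}{n}\Big|_\infty\le C\Big(\sqrt{\frac{\log p}{n}}+\tilde T_1\sqrt{\frac Ln}\Big).$$

For suitable constants in the statement, (9) follows. $\square$

### A.4 Proof for Theorem 3.1

Unless stated otherwise, the bounds below hold with probability $1-o(1)$. We have $\hat\pi_j=\mathrm{soft}_{\lambda_{n,j}}(Z_j^TX_j/n)/|Z_j|_n^2$. Since $\log p=o(n)$, it follows that $\max_j|\hat\pi_j-1|=o_p(1)$. Moreover,

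$$\hat X=Z\operatorname{diag}(\hat\pi),\qquad \hat\eta=\sigma_\eta\Xi+Z\operatorname{diag}(1-\hat\pi). \tag{16}$$

Put $s_*=n/\log(e(p\vee n)/n)$, so that $k_2=o(s_*)$. Apply Lemma B.2(a) to $[Z,\Xi]$, appending independent columns if $p<n$. For each $\zeta>0$ there is then $c(\zeta)>0$ such that all principal submatrices of $[Z,\Xi]^T[Z,\Xi]/n$ of order at most $c(\zeta)s_*$ are within $\zeta$ of the identity in operator norm.

**Part (a).** By this fact and (16), Assumption 2.2 holds with $\kappa=1/2$, $\bar\kappa=2$ and $M=\lfloor c(\sigma_\eta)s_*\rfloor$. Conditioning on $\epsilon$ gives $|\hat X^T\epsilon/n|_\infty\le(1+o_p(1))\sqrt{2\log p/n}$. Since $8\sqrt2<12$, Theorem 2.3 applies.

**Part (b).** The function $g(Z)=\operatorname{sign}\det Z$ is odd in each of the $n$ columns of $Z$. Its Hermite expansion therefore contains only terms of degree at least $n$. The matrix $\varrho X$, with $\varrho=(1+\sigma_\eta^2)^{-1/2}$, is a $\varrho$-correlated copy of $Z$. Mehler's formula gives $0\le E[g(Z)g(X)]\le\varrho^n$. As all $\hat\pi_j$ are positive, $\det G<0$ with probability $1/2-o(1)$. We work on this event.

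The roots of (3) are the zeros of

$$\Phi(\beta)=\beta-\mathrm{soft}_{\lambda_n}(\beta+b-G\beta).$$

Since $\Phi(\beta)-G\beta$ is bounded, the Brouwer degree of $\Phi$ on every sufficiently large ball is $\operatorname{sign}\det G=-1$.

We now compute the degree near $\tilde\beta$. Let $T$ be its tight set, so that $|T|\le M$. Put $\tilde c=b-G\tilde\beta$, $G_\theta=(1-\theta)G+\theta I$ and

$$\Phi_\theta(\beta)=\beta-\mathrm{soft}_{\lambda_n}\big(\beta+\tilde c-G_\theta(\beta-\tilde\beta)\big),\qquad0\le\theta\le1.$$

Then $\Phi_0=\Phi$ and $\Phi_1(\beta)=\beta-\tilde\beta$. A zero $\beta=\tilde\beta+u$ of $\Phi_\theta$ satisfies $\tilde c-G_\theta u\in\lambda_n\partial|\beta|_1$. If $u$ is small enough, uniformly in $\theta$, the strict inequalities outside $T$ force $u$ to be supported on $T$. Monotonicity gives $u^TG_\theta u\le0$, so $u=0$ by (6). The degree of $\Phi$ on a small ball around $\tilde\beta$ is therefore $+1$. By additivity of the degree, there is another root $\beta$.

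By Theorem 2.3, its support $U$ has $|U|>M/2\ge cn$. Restricting (3) to $U$ gives

$$\lambda_n\sqrt{|U|}\le\lambda_n\sqrt{|U|}/8+\|G\|\,|\beta-\beta^*|_2.$$

Lemma B.2(b) gives $\|G\|\le C(1+\sigma_\eta)$. Hence $|\beta-\beta^*|_2\ge c\lambda_n\sqrt n\ge c\sqrt{\log n}$.

**Part (c).** Let $\beta$ be any root and put $u=\beta-\tilde\beta$. By (5) and the Cauchy–Schwarz inequality,

$$|\hat Xu|_n\le|\hat\eta u|_n. \tag{17}$$

If $p\le(1-\alpha)n$, Lemma B.2(b) and (16) give $|\hat Xu|_n\ge c_\alpha|u|_2$ and $|\hat\eta u|_n\le C(\sigma_\eta+o_p(1))|u|_2$. For small $\sigma_\eta$, (17) forces $u=0$.

Now let $p\ge(1+\alpha)n$. Sort the coordinates of $u$ by absolute value and cut them into blocks of size $\lfloor cs_*\rfloor$, with $c$ universal. The $l_2$-norms of all blocks after the first sum to at most $C|u|_1/\sqrt{s_*}$. Applying the bound on principal submatrices to each block, and using (16), gives

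$$|u|_2\le C\Big(|\hat Xu|_n+\frac{|u|_1}{\sqrt{s_*}}\Big),\qquad |\hat\eta u|_n\le C(\sigma_\eta+o_p(1))\Big(|u|_2+\frac{|u|_1}{\sqrt{s_*}}\Big), \tag{18}$$

with $C$ universal. We also have

$$|r|_n\le C_\alpha\sqrt{s_*}\,|\hat X^Tr/n|_\infty\qquad\text{for all } r\in\mathbb R^n. \tag{19}$$

For $p\ge2n$ this follows from Lemma B.2(c). For $(1+\alpha)n\le p<2n$ it follows from Lemma B.2(b), because $|Z^Tr|_\infty\ge|Z^Tr|_2/\sqrt p\ge c_\alpha|r|_2$.

Take $r=Y-X\beta$, so that $\hat X^Tr/n=\lambda_ns$ with $s\in\partial|\beta|_1$. Let $\tilde S$ be the support of $\tilde\beta$. By (19),

$$|u|_1-2|u_{\tilde S}|_1\le u^Ts=\frac{(\hat Xu)^Tr}{n\lambda_n}\le C_\alpha\sqrt{s_*}\,|\hat Xu|_n.$$

Since $|\tilde S|=o(s_*)$, we obtain $|u|_1/\sqrt{s_*}\le C_\alpha|\hat Xu|_n+o(1)|u|_2$. The first inequality in (18) then gives

$$|u|_2+|u|_1/\sqrt{s_*}\le C'_\alpha|\hat Xu|_n.$$

Together with (17) and the second inequality in (18), this yields $|\hat Xu|_n\le C''_\alpha(\sigma_\eta+o_p(1))|\hat Xu|_n$. If $\sigma_\eta\le1/(2C''_\alpha)$, then $\hat Xu=0$, and hence $u=0$. $\square$

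## B Technical lemmas

The first lemma adapts to non-symmetric matrices the continuity argument by which Zhang and Huang (2008) bound the size of the Lasso support. Here the argument must also produce the root.

**Lemma B.1.** *Let $H$ satisfy (6) for all $M$-sparse $u,v$. Let $\beta^0$ be supported on $S$, where $|S|\le k$ for an integer $k\ge1$. Put $m=16(\bar\kappa/\kappa)^2k$ and assume $k+m\le M$. Suppose that $\lambda>0$ and that $|h_T|_2\le\lambda\sqrt k/2$ whenever $|T|\le k$. Call $\beta$ a $\mu$-root if it has at most $m$ nonzero coordinates outside $S$ and*

$$h-H(\beta-\beta^0)\in\mu\,\partial|\beta|_1.$$

*For every $\mu\ge\lambda$, a $\mu$-root exists. Every such $\mu$-root satisfies $|\beta-\beta^0|_2\le2\mu\sqrt k/\kappa$ and has at most $m$ tight indices outside $S$.*

*Proof.* The hypothesis on $h$ implies that all but its $k$ largest coordinates are at most $\lambda/2$ in absolute value. By averaging, it also implies $|h_U|_2\le\lambda\sqrt{|U|}/2$ whenever $|U|\ge k$.

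Let $\beta$ be a $\mu$-root with subgradient $s$, and put $u=\beta-\beta^0$. Then

$$\kappa|u|_2^2\le u^Th-\mu u^Ts\le\frac\mu2\sqrt k\,|u|_2+\frac\mu2|u|_1+\mu|u_S|_1-\mu|u_{S^c}|_1\le2\mu\sqrt k\,|u|_2.$$

This is the error bound. Suppose that $U$ were a set of $\lfloor m\rfloor+1$ tight indices. Then $k\le|U|\le M$, and

$$\mu\sqrt{|U|}\le|h_U|_2+\bar\kappa|u|_2\le\frac\mu2\sqrt{|U|}+\frac{2\bar\kappa\mu\sqrt k}{\kappa}.$$

This gives $|U|\le m$, a contradiction.

Let $\Lambda$ be the set of $\mu\ge\lambda$ for which a $\mu$-root exists. It contains all large $\mu$, since then $0$ is a $\mu$-root. It is closed, by the error bound and compactness.

To see that $\Lambda$ is relatively open, take a $\mu_0$-root and let $T$ be the union of $S$ with its tight set. Then $|T\setminus S|\le m$. On vectors supported on $T$, consider the map

$$\beta\mapsto\mathrm{soft}_{\nu\mu}\big(\beta+\nu\,(h-H(\beta-\beta^0))_T\big),\qquad\nu=\kappa/\bar\kappa^2.$$

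By (6), it is a contraction with factor $(1-\kappa^2/\bar\kappa^2)^{1/2}$. Its fixed point solves the equation in the coordinates $T$, depends continuously on $\mu$, and equals the given root at $\mu_0$. The inequalities outside $T$ are strict at $\mu_0$, so they persist nearby. Thus the fixed point is a $\mu$-root for $\mu$ near $\mu_0$. By connectedness, $\Lambda=[\lambda,\infty)$. $\square$

**Lemma B.2 (Known random matrix bounds).**

(a) *Let $U$ be an $n\times p_1$ matrix with i.i.d. rows of sub-Gaussian norm at most $\rho$. Let $1\le s\le p_1$ and $e_s:=s\log(ep_1/s)\le n$. With probability at least $1-2\exp(-e_s)$, every $s\times s$ principal submatrix of $U^TU/n$ is within $C\rho^2\sqrt{e_s/n}$ of its expectation in operator norm.*

(b) *With probability at least $1-2\exp(-t^2/2)$, the $n\wedge p$ singular values of an $n\times p$ standard Gaussian matrix are within $\sqrt{n\wedge p}+t$ of $\sqrt{n\vee p}$.*

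(c) *Let $Z$ be an $n\times p$ standard Gaussian matrix with $p\ge2n$. With probability at least $1-\exp(-cn)$,*

$$|r|_n\le C\sqrt{n/\log(ep/n)}\;|Z^Tr/n|_\infty\qquad\text{for all } r\in\mathbb R^n.$$

Part (a) is Vershynin (2012, Theorem 5.39 and Remark 5.40) with a union bound over supports. Part (b) is his Corollary 5.35. Part (c) is the dual form of the Gaussian $l_1$-quotient property; see Wojtaszczyk (2010) and Foucart and Rauhut (2013, Chapter 11).

## References

Belloni, A., D. Chen, V. Chernozhukov and C. Hansen (2012). Sparse models and methods for optimal instruments with an application to eminent domain. *Econometrica* 80, 2369–2429.

Belloni, A., C. Hansen and W. Newey (2022). High-dimensional linear models with many endogenous variables. *Journal of Econometrics* 228, 4–26.

Filos-Ratsikas, A. and P. W. Goldberg (2019). The complexity of splitting necklaces and bisecting ham sandwiches. *STOC 2019*. Theorem numbering follows arXiv:1805.12559.

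Foucart, S. and H. Rauhut (2013). *A Mathematical Introduction to Compressive Sensing*. Birkhäuser.

Freund, R. M. and M. J. Todd (1981). A constructive proof of Tucker's combinatorial lemma. *Journal of Combinatorial Theory A* 30, 321–325.

Fu, W. J. (2003). Penalized estimating equations. *Biometrics* 59, 126–132.

Gauss, J. and T. Nagler (2026). Asymptotics for estimating a diverging number of parameters – with and without sparsity. arXiv:2411.17395, version of August 2026.

Gautier, E., C. Rose and A. Tsybakov (2018). High-dimensional instrumental variables regression and confidence sets. arXiv:1105.2454.

Gold, D., J. Lederer and J. Tao (2020). Inference for high-dimensional instrumental variables regression. *Journal of Econometrics* 217, 79–111.

Jeřábek, E. (2016). Integer factoring and modular square roots. *Journal of Computer and System Sciences* 82, 380–394.

Johnson, B. A., D. Y. Lin and D. Zeng (2008). Penalized estimating functions and variable selection in semiparametric regression models. *Journal of the American Statistical Association* 103, 672–680.

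Osborne, M. R., B. Presnell and B. A. Turlach (2000). A new approach to variable selection in least squares problems. *IMA Journal of Numerical Analysis* 20, 389–403.

Papadimitriou, C. H. (1994). On the complexity of the parity argument and other inefficient proofs of existence. *Journal of Computer and System Sciences* 48, 498–532.

Vershynin, R. (2012). Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing: Theory and Applications*. Cambridge University Press.

Wojtaszczyk, P. (2010). Stability and instance optimality for Gaussian measurements in compressed sensing. *Foundations of Computational Mathematics* 10, 1–13.

Xiao, L. and T. Zhang (2013). A proximal-gradient homotopy method for the sparse least-squares problem. *SIAM Journal on Optimization* 23, 1062–1091.

Yang, Y., Y. Gu, Y. Zhao and J. Fan (2021). Flexible regularized estimating equations: some new perspectives. arXiv:2110.11074.

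Zhang, C.-H. and J. Huang (2008). The sparsity and bias of the Lasso selection in high-dimensional linear regression. *Annals of Statistics* 36, 1567–1594.

Zhu, Y. (2018). Sparse linear models and $l_1$-regularized 2SLS with high-dimensional endogenous regressors and instruments. *Journal of Econometrics* 202, 196–213.
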